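# A Short Proof of Perfect Recovery in Collaborative Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maystre, Kumarappan, Bütepage and Lalmas (2021) showed that one iteration of a variational message-passing algorithm corrects the noisy labels of all $N$ items on a platform, given the interactions of $O(N\log N)$ users. We give a short, self-contained proof based on a Pólya urn and Markov's inequality. It yields explicit constants, and it applies at every informative noise level and every Dirichlet concentration, once each user interacts with a large enough constant number of items. We also reprove the two companion results. For one of them, the bound on the weighted-vote heuristic, we show that the stated dependence on the noise level needs a correction.

## 1 INTRODUCTION

Online catalogs contain mislabeled items, and usage data can expose them: a podcast whose audience otherwise listens to French shows is probably in French. Maystre et al. (2021) turn this observation into a generative model and a coordinate-ascent variational inference (CAVI) algorithm. In their model, each of $M$ users picks $S$ out of $N$ items according to Dirichlet preferences with concentration $\alpha$, and each label is wrong with probability $\delta$.

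The main guarantee for their method is their Theorem 2. It provides constants $C_1,\dots,C_4$, not depending on $N$, such that one iteration of CAVI classifies every item correctly with high probability whenever

$$M\ge C_1N\log N,\qquad \alpha<C_2,\qquad \delta<C_3,\qquad S>C_4. \tag{1}$$

A proof faces two obstacles. First, the messages that an item receives are dependent, because their senders may share other items. Second, each message is a nonlinear function of labels that include the item's own, so a wrong label reinforces itself. How much machinery does it take to overcome them?

After recalling the model (Section 3), we treat each obstacle with one lemma (Section 4). The dependence disappears if we condition on all the labels and leave the graph random, since the users are then independent. For the nonlinearity, we split the labels that a user sees into copies of the item's true class and a remainder that favors no class. By symmetry, we can give two competing classes the same remainder, and it is enough to compare the number of copies with the single vote of the item's own label.

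This note makes two contributions. The first is a proof of the CAVI theorem, which consists of Lemmas 1 and 2 and one computation. It allows any $C_2>0$ and any $C_3<(K-1)/K$, where $K$ is the number of classes. The second is an equally short treatment of the other two theorems of Maystre et al. We strengthen their lower bound, and we give a corrected form of their bound for the weighted-vote heuristic, which is false as stated when the labels are very noisy.

## 2 RELATED WORK

We know of no proof of these results other than the original one. Several of our tools are standard elsewhere, and we credit them here.

**Collaborative Classification.** Maystre et al. (2021) first analyze the weighted-vote relational neighbor (wvRN) rule of Macskassy and Provost (2007). They bound the expected margin, estimate the item degrees, control the dependence between votes, and apply the inequality of Janson (2004). They describe CAVI as the harder case, and they obtain their lower bound by adapting a hypergraph theorem of Poole (2015). This account rests on their main text; we have not consulted their supplementary file. Our proof needs no degree estimate, no control of overlapping neighborhoods and no inequality for dependent variables. It uses none of their lemmas.

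**Community Detection.** A Chernoff bound at each node followed by a union bound is the usual last step toward exact recovery in block models (Abbe et al., 2016; Abbe and Sandon, 2015). Lemma 2 follows this pattern, and Appendix A adapts the converse arguments of those papers. Later work covers side information (Saad and Nosratinia, 2018; Asadi et al., 2026) and variational iterations (Zhang and Zhou, 2020; Liu et al., 2026). These results concern different models and updates, and we do not rely on them.

**Urns and Noisy Copies.** The description of Dirichlet-categorical samples as copies and fresh draws is classical (Blackwell and MacQueen, 1973). The description of symmetric noise as "keep or redraw" is familiar from broadcasting on trees (Evans et al., 2000). Lemma 1 combines the two.

## 3 INTERACTION MODEL

In this section, we recall the model and the algorithms of Maystre et al. (2021), and we write both algorithms as sums of votes.

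### 3.1 Problem Definition & Model

Fix integers $K,S\ge2$ and reals $\alpha>0$ and $0\le\delta<(K-1)/K$. Set

$$\rho=1-\frac{K\delta}{K-1}\in(0,1],\qquad \mu=\frac{\rho}{K\alpha+1},\qquad n=S-1 .$$

A dataset $\mathcal D\sim\mathrm{SBM}$ from the *sparse & biased interaction model* is generated in two steps.

1. Independently for each item $j\in[N]$, the class $v_j$ is uniform on $[K]$. The label $\hat v_j$ equals $v_j$ with probability $1-\delta$ and is otherwise uniform on the other classes. Thus
$$\pi_{k\ell}:=\mathbf P[\hat v_j=\ell\mid v_j=k]=\rho\,\mathbf 1\{k=\ell\}+(1-\rho)/K .$$
2. Independently for each user $i\in[M]$, we draw $u_i$ from the symmetric Dirichlet distribution $\mathrm{Dir}(\alpha)$ and class counts from $\mathrm{Mult}(S,u_i)$. From each class, the user picks a uniformly random subset of the corresponding size.

We write $\mathcal N_i$ for the items of user $i$ and $\mathcal N_j$ for the users of item $j$. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, with $K,S,\alpha,\delta$ fixed. Step 2 requires each class to have at least $S$ items. This holds w.h.p., and any convention may be used otherwise.

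### 3.2 Inference Algorithms

For $i\in\mathcal N_j$, let $y^{ij}_\ell$ be the number of items in $\mathcal N_i\setminus\{j\}$ with label $\ell$. The *profile* $y^{ij}$ lies in the finite set $\mathcal Y$ of nonnegative integer vectors of length $K$ that sum to $n$. Both algorithms assign item $j$ to the class $\ell$ with the largest score $z_{j\ell}$.

The scores of **wvRN** are $z_{j\ell}=\sum_{i\in\mathcal N_j}y^{ij}_\ell$.

**CAVI** uses the item priors $\beta_{j\ell}=\rho\mathbf 1\{\hat v_j=\ell\}+(1-\rho)/K$ and a symmetric user prior with parameter $\alpha_0>0$. The natural choices are the matched prior $\alpha_0=\alpha$ and the flat prior $\alpha_0=1$. With $\psi$ denoting the digamma function, the first iteration computes

$$\bar\alpha_{i\ell}=\alpha_0+\sum_{j\in\mathcal N_i}\beta_{j\ell},\qquad z_{j\ell}=\log\beta_{j\ell}+\sum_{i\in\mathcal N_j}\psi(\bar\alpha_{i\ell}),\qquad \bar\beta_j=\mathrm{softmax}(z_j).$$

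Setting $a=\alpha_0+S(1-\rho)/K$ and $g(m)=\psi(a+\rho m)$, we obtain

$$z_{j\ell}=\log\beta_{j\ell}+\sum_{i\in\mathcal N_j}g\big(y^{ij}_\ell+\mathbf 1\{\hat v_j=\ell\}\big). \tag{2}$$

## 4 THEORETICAL RESULTS

We prove two lemmas and then three theorems, which are numbered as their counterparts in Maystre et al. (2021).

Consider first an *ideal user*, who samples from an infinite catalog. Draw $u\sim\mathrm{Dir}(\alpha)$, draw classes $c_1,\dots,c_S$ independently from $u$, and pass them independently through the channel $\pi$ to get labels $\hat c_1,\dots,\hat c_S$. Let $Y\in\mathcal Y$ count the labels $\hat c_2,\dots,\hat c_S$. We write $\mathbf P_k$ and $\mathbf E_k$ for probability and expectation given $c_1=k$, and $e_k$ for the $k$th unit vector.

**Lemma 1** (Copies). *Under $\mathbf P_k$, we can realize $Y=Te_k+W$, where $T$ and the entries of $W$ are nonnegative integers, the law of $(T,W_\ell)$ does not depend on $\ell\in[K]$, and*

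$$\mathbf E_k[T]=\mu n,\qquad \mathbf P_k[T=0]\le K\alpha/n+1-\rho .$$

*Proof.* Let $\theta=K\alpha$. By Dirichlet conjugacy,

$$\mathbf P[c_{s+1}=\ell\mid c_1,\dots,c_s]=\frac{\alpha+|\{t\le s:c_t=\ell\}|}{\theta+s}.$$

We may therefore let position $s+1$ copy the class of each earlier position with probability $1/(\theta+s)$, and otherwise draw a fresh uniform class. Likewise, each position keeps its class as its label with probability $\rho$, and otherwise draws a fresh uniform label.

Call a position $s\ge2$ a *descendant* if its chain of copies leads to position 1. Let $T$ be the number of descendants that keep their class, and let $W$ count the labels of the other positions $s\ge2$. Each label counted by $W$ is the value of a fresh draw. Applying one permutation of $[K]$ to all the fresh draws preserves their joint law, leaves $T$ unchanged and permutes the entries of $W$. This proves the symmetry.

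By induction on $s\geq 1$, position $s+1$ is a descendant with probability

$$\frac{1+(s-1)/(\theta+1)}{\theta+s}=\frac1{\theta+1},$$

so $\mathbf E_k[T]=\mu n$. If $T=0$, then either no position copies position 1, or the first one that does so redraws its label. The former has probability $\prod_{s=1}^{n}\frac{\theta+s-1}{\theta+s}=\frac{\theta}{\theta+n}\le\frac\theta n$, and the latter has probability at most $1-\rho$. □

Next, we show that a positive expected vote from the ideal user is all that perfect recovery requires.

**Lemma 2** (Voting). *Fix $k\in[K]$, $B\in\mathbf R$ and $f:\mathcal Y\to[-L,L]$ with $\mathbf E_k[f(Y)]\ge d>0$. Let $\mathcal D\sim\mathrm{SBM}$. If $M\ge\frac{2L^2}{Sd^2}N\log N$, then w.h.p.*

$$F_j:=\sum_{i\in\mathcal N_j}f(y^{ij})>B\qquad\text{for all } j \text{ with } v_j=k .$$

*Proof.* Call $(\boldsymbol v,\hat{\boldsymbol v})$ *balanced* if, for all $c,\ell\in[K]$, the number of items with class $c$ and label $\ell$ is within $N^{2/3}$ of $N\pi_{c\ell}/K$. This holds w.h.p. by Chebyshev's inequality. Condition on any balanced pair. The users are then independent and identically distributed. All error terms below are uniform in the pair and in $j$.

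Generate a user's items in order: draw $c_1,\dots,c_S$ as for the ideal user, and let the $s$th item be uniform among the items of class $c_s$ not yet picked. This gives the correct law for $\mathcal N_i$, and all orderings of a given set are equally likely.

Let $v_j=k$. The first item is $j$ with probability $(1+o(1))/N$, and given this event the classes have law $\mathbf P_k$. Given the classes and the earlier items, the $s$th item has label $\ell$ with probability $\pi_{c_s\ell}+o(1)$, because fewer than $S$ items have been removed. Summing over the $S$ possible positions of $j$ gives

$$\mathbf P[j\in\mathcal N_i,\ y^{ij}=y]=\frac SN\big(\mathbf P_k[Y=y]+o(1)\big),\qquad y\in\mathcal Y. \tag{3}$$

View $F_j$ as a sum of $M$ independent terms, in which users outside $\mathcal N_j$ contribute zero. Let $\phi(\lambda)=\mathbf E_k[e^{-\lambda f(Y)}]$. For fixed $\lambda>0$, Markov's inequality and (3) give

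$$\mathbf P[F_j\le B]\le e^{\lambda B}\Big(1-\frac SN\big(1-\phi(\lambda)+o(1)\big)\Big)^M. \tag{4}$$

Let $r=d/L\in(0,1]$. Bounding the exponential by its chord on $[-L,L]$, as in Hoeffding (1963), we get $\phi(\lambda)\le\cosh(\lambda L)-r\sinh(\lambda L)$. The infimum of the right side over $\lambda>0$ is $\sqrt{1-r^2}<1-r^2/2$, so we can fix $\lambda$ with $1-\phi(\lambda)>r^2/2$. Since $SM/N\ge(2/r^2)\log N$, the bound (4) is $o(1/N)$. A union bound over $j$ completes the proof. □

The guarantee for wvRN follows at once.

**Theorem 1.** *Let $\mathcal D\sim\mathrm{SBM}$. If $M\ge\frac{2(K\alpha+1)^2}{S\rho^2}N\log N$, then w.h.p. wvRN returns $v_j$ for all $j\in[N]$.*

*Proof.* For each pair $k\ne\ell$, Lemma 1 gives $\mathbf E_k[Y_k-Y_\ell]=\mu n$. Apply Lemma 2 with $f(y)=y_k-y_\ell$, $L=n$, $d=\mu n$ and $B=0$. □

Maystre et al. state this result with the coefficient $\max\{16,\,40(K\alpha+1)^2/(S\rho)\}$ in front of $N\log N$. Theorem 1 implies their statement whenever $\rho\ge1/20$. For smaller $\rho$ their statement can fail, as we show in Appendix A.

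We now turn to the main result.

**Theorem 2.** *Let $\mathcal D\sim\mathrm{SBM}$, let $\alpha_0\ge\alpha$, and set $L=\sum_{m=0}^{S-1}(\alpha_0+m)^{-1}$. If*

$$S-1\ge3\max\Big\{\frac K{\rho\mu},\ \alpha_0+1\Big\}\qquad\text{and}\qquad M\ge\frac{32L^2}{S\rho^2\mu^2}\,N\log N,$$

*then w.h.p. the first iterate of CAVI satisfies $\arg\max_k\bar\beta_{jk}=v_j$ for all $j\in[N]$.*

*Proof.* If $\delta=0$, then $\beta_j$ and $\bar\beta_j$ are point masses at $v_j$, so assume $\delta>0$. Fix $k\ne\ell$ and let

$$f(y)=g(y_k)-g(y_\ell+1),\qquad B=\log\frac{(1-\delta)(K-1)}{\delta}.$$

Since $g$ is increasing, (2) gives $z_{jk}-z_{j\ell}\ge\sum_{i\in\mathcal N_j}f(y^{ij})-B$, whatever the label of $j$. By Lemma 2 and a union bound over the pairs $(k,\ell)$, it suffices to show that $|f|\le L$ and $\mathbf E_k[f(Y)]\ge\rho\mu/4$.

The function $\psi$ is increasing and concave on $(0,\infty)$, and $\psi(x+1)-\psi(x)=1/x$. Hence $\rho/x\le\psi(x+\rho)-\psi(x)\le1/x$. For $0\le m\le S$, we have $\alpha_0\le a+\rho m\le\alpha_0+S$. It follows that $|f|\le\psi(\alpha_0+S)-\psi(\alpha_0)=L$, and that

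$$\frac{\rho}{\alpha_0+S}\le g(m+1)-g(m)\le\frac1a,\qquad 0\le m<S. \tag{5}$$

By Lemma 1, we may replace $W_\ell$ with $W_k$ in the expectation of $g(Y_\ell+1)$. We then use the lower bound in (5) when $T\ge1$ and the upper bound when $T=0$:

$$
\begin{aligned}
\mathbf E_k[f(Y)]&=\mathbf E_k\big[g(W_k+T)-g(W_k+1)\big]\\
&\ge\frac{\rho\,\mathbf E_k[T-1]}{\alpha_0+S}-\frac{\mathbf P_k[T=0]}{a}
\ \ge\ \frac{\rho\mu n-\rho}{\alpha_0+S}-\frac Kn .
\end{aligned}
$$

The last step holds because $\mathbf P_k[T=0]\le\frac Kn\big(\alpha+n(1-\rho)/K\big)\le Ka/n$. By assumption, $\rho\mu n\ge3K\ge6$ and $\alpha_0+S\le4n/3$. The right side is therefore at least $\big(\frac56\cdot\frac34-\frac13\big)\rho\mu>\rho\mu/4$. □

**Recovering the Original Statement.** Choose any $C_2>0$ and any $C_3\in(0,(K-1)/K)$. Let $q$ be the value of $\rho\mu$ at $\alpha=C_2$ and $\delta=C_3$. Then $\rho\mu\ge q$ whenever $\alpha<C_2$ and $\delta<C_3$, and $K/q\ge C_2+1$. By the Cauchy–Schwarz inequality, $L^2/S\le\sum_{m\ge0}(\alpha_0+m)^{-2}\le\alpha_0^{-2}+2$. Thus, for $\alpha\le\alpha_0\le C_2$, condition (1) implies perfect recovery with

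$$C_4=1+3K/q,\qquad C_1=32(\alpha_0^{-2}+2)/q^2 .$$

This covers both choices of prior.

- For a fixed prior, such as the flat one, take $C_2=\alpha_0$. All four constants are then independent of $N$, $S$, $\alpha$ and $\delta$.
- For the matched prior, $C_2$ is arbitrary, and the same holds except that $C_1$ depends on $\alpha$. The original statement permits this dependence, and Appendix A shows that it cannot be removed.

Finally, we show that the order $N\log N$ is necessary, because with fewer users many items have no interactions at all. The proof is the standard second-moment count of isolated vertices.

**Theorem 3.** *Let $\mathcal D\sim\mathrm{SBM}$ and $0<c<1$. If $M\le\frac cSN\log N$, then w.h.p. at least $N^{1-c-o(1)}$ items satisfy $\mathcal N_j=\varnothing$.*

*Proof.* Condition on a balanced pair, and let $Z$ count the items with $\mathcal N_j=\varnothing$. By (3), a user picks $j$ with probability $p_j=(1+o(1))S/N$, so $\mathbf E[Z]=\sum_j(1-p_j)^M\ge N^{1-c-o(1)}$.

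Each draw hits a given item with conditional probability $O(1/N)$, so a user picks two given items $j\ne j'$ with probability $O(N^{-2})$. Since $M=o(N^2)$, both are isolated with probability

$$\big(1-p_j-p_{j'}+O(N^{-2})\big)^M=(1+o(1))(1-p_j)^M(1-p_{j'})^M .$$

Hence $\mathrm{Var}[Z]\le\mathbf E[Z]+o(\mathbf E[Z]^2)$, and Chebyshev's inequality gives $Z\ge\mathbf E[Z]/2$ w.h.p. □

This argument is also valid for $S=1$ and for any $\delta\in[0,1]$. The original lower bound takes $c=1/(5K)$ and provides $\log\log N$ isolated items.

## 5 CONCLUSION

Perfect recovery in collaborative classification reduces to the sign of one expectation for a single user. For wvRN, this expectation is the mean number of copies of the true class. For CAVI, the copies must outweigh the item's own label, which they do once $S$ exceeds an explicit constant. Like the original theorem, our result concerns the first iteration of CAVI. Later iterates depend on the graph, so conditioning on the labels no longer makes their votes independent.

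## A LIMITS ON THE CONSTANTS

The proofs above do not use this appendix. It justifies the two negative claims of Section 4 by showing that the exponent in (4) is exact. We keep the notation $F_j$ and $\phi$ of Lemma 2.

**Proposition 1.** *Let $\delta>0$ and $k,\ell\in[K]$. Suppose that $\mathbf E_k[f(Y)]>0$ and $\min f<0$, and set $\gamma=1-\min_{\lambda>0}\phi(\lambda)$. If $M=\lceil CN\log N\rceil$ with $0<CS\gamma<1$, then w.h.p. some item $j$ with class $k$ and label $\ell$ has $F_j<0$.*

*Proof.* Since $\delta>0$, every profile has positive probability. Thus $\phi$ is strictly convex, $\phi'(0)<0$, and $\phi(\lambda)\to\infty$ as $\lambda\to\infty$. Choose $\lambda$ slightly above the minimizer, so that

$$\phi'(\lambda)>0,\qquad \eta:=CS\big(1-\phi(\lambda)+\lambda\phi'(\lambda)\big)<1 .$$

Condition on a balanced pair, and fix a set $J$ of $\lfloor N/\log^2N\rfloor$ items with class $k$ and label $\ell$. We use Poissonization (see, e.g., Mitzenmacher and Upfal, 2005): for now, let the number of users be Poisson with mean $M$.

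Call a user *shared* if they pick at least two items of $J$. The number of shared users is Poisson with mean $O(M|J|^2/N^2)=o(|J|)$. By the Chernoff bound, it is at most $|J|/(2S)$ except with probability $e^{-\Omega(|J|)}$. In that case, at least half of the items in $J$ have no shared user.

For $j\in J$ and $y\in\mathcal Y$, let $X_{jy}$ count the users with $\mathcal N_i\cap J=\{j\}$ and $y^{ij}=y$. These are independent Poisson variables, and they are independent of the shared users. A user picks both $j$ and another item of $J$ with probability $o(1/N)$. So, by (3), the mean of $X_{jy}$ is $(r_y+o(1))\log N$, where $r_y=CS\,\mathbf P_k[Y=y]$.

Let $t_y=r_ye^{-\lambda f(y)}$, and let $A_j$ be the event that $X_{jy}=\lfloor t_y\log N\rfloor$ for all $y$. Stirling's formula gives

$$-\frac{\log\mathbf P[A_j]}{\log N}=\sum_y\Big(r_y-t_y+t_y\log\frac{t_y}{r_y}\Big)+o(1)=\eta+o(1).$$

If $A_j$ holds and $j$ has no shared user, then $F_j=-CS\phi'(\lambda)\log N+O(1)$, which is negative for large $N$. The probability that $F_j\ge0$ for all $j\in J$ is therefore at most

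$$e^{-\Omega(|J|)}+\big(1-N^{-\eta+o(1)}\big)^{|J|/2},$$

which decays faster than any power of $N$. Conditioning on having exactly $M$ users multiplies this bound by $O(\sqrt M)$, so it still tends to zero. □

**The Stated Bound for wvRN.** Take $K=S=2$, $\alpha=1/2$ and $\delta=0.49$, so that $\rho=0.02$ and $\mu=0.01$. The coefficient in Theorem 1 of Maystre et al. is then $C=4000$. The vote $f(Y)=Y_k-Y_\ell$, with $k\neq\ell$, takes the values $\pm1$ and has mean $\mu$. Hence $\gamma=1-\sqrt{1-\mu^2}\le\mu^2$, and $CS\gamma\le0.8$. By Proposition 1, wvRN misclassifies some item w.h.p.

**The Constant $C_1$ for the Matched Prior.** Fix $K$ and any $S\ge3K+2$, and let $\alpha_0=\alpha=\delta$. Take $f$ as in the proof of Theorem 2, which shows that $\mathbf E_k[f(Y)]>0$ for small $\delta$. As $\delta\to0$, we have $a=O(\delta)$ and $\max f\le g(S)-g(1)=O(1)$.

Given the classes, each label differs from $k$ with probability at least $\delta$. So $Y_k=0$ with probability at least $\delta^n$, and on this event $f(Y)\le g(0)-g(1)\le-\rho/a$. The minimizer $\lambda$ of $\phi$ thus satisfies $\delta^ne^{\lambda\rho/a}\le\phi(\lambda)\le1$, which gives $\lambda=O(\delta\log(1/\delta))$. Consequently $\gamma\le\lambda\max f\to0$.

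For any given $C_1$, Proposition 1 therefore applies with $C=C_1$ once $\delta$ is small enough. It yields, w.h.p., an item of class $k$ and label $\ell$ with $z_{jk}-z_{j\ell}=F_j-B<0$. Hence, under the matched prior, no single $C_1$ works for all small $\alpha$ and $\delta$.
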